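# ℓ₁-Preconditioned Descent for Ill-Conditioned Robust Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression in $d$ dimensions from $n$ heavy-tailed samples, an $\varepsilon$ fraction of which an adversary has replaced. The covariance of the covariates is unknown and has condition number $\kappa$. We propose L1PD ($\ell_1$-Preconditioned Descent), a method that tolerates $\varepsilon\le c/\kappa$ and attains prediction error $O(\sigma\sqrt{\varepsilon\kappa})+\tilde O(\sigma\sqrt{(d+\kappa)/n})$, where $\sigma$ is the noise level. It runs in time $\tilde O(nd+d^2\sqrt\kappa)$ and makes polylogarithmically many passes over the data. In particular, $\tilde O(d/(\varepsilon\kappa)+1/\varepsilon)$ samples suffice for error $O(\sigma\sqrt{\varepsilon\kappa})$. Earlier fast methods with this error needed $\tilde O(d^2/\varepsilon^3+d/\varepsilon^4)$ samples under fourth moments, or $\tilde O(d/\varepsilon^4)$ for Gaussian covariates. This settles a question of Jambulapati, Li, Schramm and Tian in its original heavy-tailed setting. Our preconditioner is an $\ell_1$ norm built from filtered covariates. It stays within a constant factor of the prediction norm even when the filtered covariance matrix is wrong by a factor of $\kappa$.

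## 1 Introduction

Linear regression asks for the vector

$$\theta_*=\arg\min_{\theta\in\mathbb R^d}\ \mathbf E(\langle X,\theta\rangle-Y)^2,$$

given $n$ independent copies $(X_i,Y_i)$ of a random pair $(X,Y)\in\mathbb R^d\times\mathbb R$. With $\Sigma=\mathbf EXX^T$, the excess risk of $\theta$ is $\|\theta-\theta_*\|_\Sigma^2$, where $\|u\|_\Sigma^2=u^T\Sigma u$.

We work in the *strong contamination model*. An adversary inspects the whole sample and replaces at most $\varepsilon n$ pairs by arbitrary ones. We observe only the result, denoted $(x_i,y_i)$. The matrix $\Sigma$ is unknown, and its condition number $\kappa$ may be large.

### 1.1 Motivation

There are two standard ways to handle ill-conditioning in this model.

1. *Work in the Euclidean norm.* Gradients can be filtered in nearly linear time, and the filtered data can then be passed to an optimization method [12, 25]. The known analyses require a number of passes over the data that is polynomial in $\kappa$ or $1/\varepsilon$. Under fourth moments, they also require either $\varepsilon\lesssim\kappa^{-2}$ or $n\gtrsim d^2$.

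2. *Whiten the data.* A constant-factor estimate of $\Sigma$ would remove the dependence on $\kappa$. However, statistical query lower bounds indicate that computing it robustly takes nearly quadratically many samples [14].

We approximate the norm $\|\cdot\|_\Sigma$ without approximating the matrix $\Sigma$. To see why this is easier, let $\Sigma=\mathrm{diag}(1,\dots,1,1/\kappa)$ and place the outliers at $\pm\varepsilon^{-1/2}e_d$. The second moment along $e_d$ rises from $1/\kappa$ to about $1$, although the operator norm remains $O(1)$. The first absolute moment along $e_d$ is of order $\kappa^{-1/2}$ and rises by only $\sqrt\varepsilon$. Thus, when $\varepsilon\kappa\lesssim1$, first moments survive corruptions that destroy second moments.

### 1.2 Brief literature review

Polynomial-time robust regression began with [12, 15, 20, 25]. The algorithms of [4, 15, 20] have no dependence on $\kappa$ in their error. For unknown $\Sigma$ they use at least $d^2$ samples, and they assume Gaussian covariates or certifiably bounded moments.

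Cherapanamjeri et al. [8] gave a fast method under fourth moments, with error $O(\sigma\kappa\sqrt\varepsilon)$ when $\varepsilon\kappa^2\lesssim1$. Noise that depends on the covariates is treated in [9, 23]. Jambulapati, Li, Schramm and Tian [17] accelerated the method of [8]. They also gave a second algorithm with error $O(\sigma\sqrt{\varepsilon\kappa})$ when $\varepsilon\kappa\lesssim1$, which uses quadratically many samples.

Their question, as formulated in [1], is whether fast algorithms must pay for this better error with a larger sample. Adil, Błasiok, Chen and Sridharan [1] showed that $\tilde O(d/\varepsilon^4)$ samples suffice for Gaussian covariates. To our knowledge, no subquadratic bound was known under fourth moments, and the bound $\tilde O(d/\varepsilon)$ was not known even for Gaussians.

Several of our ingredients come from earlier work. Pensia, Jog and Loh [24] filter the covariates before running Huber or $\ell_1$ regression, for $\kappa=O(1)$, using the $\ell_1$-stability of [19]. Our filter is a variant of that of Dong, Hopkins and Li [16]. To show that good weights exist, we use Gaussian rounding [11], a minimax argument [13] and VC bounds for polynomial classes (see [10] for their use in robust estimation). Alternating a few full gradients with a cheap inner loop is familiar from variance reduction [18, 21].

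### 1.3 Outline

Section 2 describes the method and Section 3 summarizes the results. Section 4 analyzes the gradient estimate. Section 5 analyzes the preconditioner and proves the main theorem. Section 6 derives the sample and time bounds, Section 7 implements the filter, and Section 8 concludes.

## 2 ℓ₁-Preconditioned Descent

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|g\|_*=\|\Sigma^{-1/2}g\|$ for the dual of $\|\cdot\|_\Sigma$. The symbol $\hat{\mathbf E}$ denotes the average over $i=1,\dots,n$. Let $\xi=Y-\langle X,\theta_*\rangle$, so that $\mathbf E\xi X=0$.

**Assumption 1.** We have $\mu I\preceq\Sigma\preceq LI$ with $\mu>0$ and $\kappa=L/\mu$. Moreover, $\mathbf E\langle X,v\rangle^4\le K\|v\|_\Sigma^4$ for all $v$.

**Assumption 2.** We have $\mathbf E\xi^2\le\sigma^2$ and $\mathbf E\xi^2XX^T\preceq\sigma^2\Sigma$.

Assumption 2 covers independent centered noise of variance $\sigma^2$. By Cauchy–Schwarz, it also covers arbitrary dependent noise with $K\,\mathbf E\xi^4\le\sigma^4$.

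Fix a failure probability $\delta\in(0,1/3)$ and put

$$\iota=\log\frac n\delta,\qquad \bar\varepsilon=\varepsilon+\frac\iota n,\qquad \gamma=\bar\varepsilon+\frac{d\iota}n,\qquad \alpha^2=\kappa\bar\varepsilon+\frac{d\iota}n=\kappa\varepsilon+\frac{(d+\kappa)\iota}{n}.$$

We also fix the constants

$$\nu=\frac1{4\sqrt K},\qquad q=\frac{\nu^4}{28800},\qquad \beta=\sqrt{q/24}.$$

The letter $C$ denotes a constant that depends only on $K$ and may change between occurrences. Numbered constants also depend only on $K$, but are fixed. **Throughout, we assume $\alpha\le c$**, where $c=c(K)>0$ is sufficiently small and is chosen after all other constants. In particular, $d,\kappa\le n$. Running times count real arithmetic operations.

### 2.1 The filter

For vectors $z_1,\dots,z_n\in\mathbb R^d$ and weights $w\in[0,1]^n$, let

$$\operatorname{del}(w)=\hat{\mathbf E}(1-w_i),\qquad M(w)=\hat{\mathbf E}\,w_iz_iz_i^T.$$

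**Lemma 3.** *Let $1/n\le\eta\le1/8$ and $\lambda=\min\{\|M(w)\|:\operatorname{del}(w)\le\eta\}$. There is a procedure $\mathrm{Filter}(z,\eta)$, which is not given $\lambda$, that runs in time $nd\cdot\operatorname{polylog}(n/\delta')$. With probability at least $1-\delta'$, it returns weights with $\operatorname{del}(w)\le8\eta$ and $\|M(w)\|\le16\lambda$.*

The proof is in Section 7.

### 2.2 L1PD

The method is given $\varepsilon,\delta,K,L,\mu$, a starting point $\theta_0$ and a number of epochs $J\ge1$. It does not need $\sigma$. Every randomized subroutine uses fresh randomness and has failure parameter $\delta'=\delta/(6J)$. The constants $C_1$ and $C_2$ below are sufficiently large.

> **Algorithm 1: L1PD**
>
> 1. Let $x_i'=x_i$ if $\|x_i\|^2\le128KdL$, and $x_i'=0$ otherwise.
> 2. Let $w=\mathrm{Filter}(x',\bar\varepsilon)$ and $a_i=w_ix_i'$. Define $N(u)=\hat{\mathbf E}|\langle a_i,u\rangle|$.
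> 3. For $j=0,\dots,J-1$, compute $g=\mathrm{Gradient}(\theta_j)$ and $u=\mathrm{Direction}(g)$, and set $\theta_{j+1}=\theta_j-\nu^2u/N(u)^2$. If $g=0$ or $N(u)=0$, set $\theta_{j+1}=\theta_j$ instead.

> **Algorithm 2: Gradient($\theta$)**
>
> 1. Let $r_i=\langle x_i,\theta\rangle-y_i$, $z_i=r_ix_i$ and $w=\mathrm{Filter}(z,C_1\gamma)$.
> 2. Reset $w_i=0$ for the $\lceil C_1\gamma n\rceil$ indices with the largest $|r_i|$.
> 3. Return $\hat{\mathbf E}\,w_iz_i$.

> **Algorithm 3: Direction($g$)**
>
> 1. Draw $\lceil\log_2(1/\delta')\rceil$ independent multisets $S$, each consisting of $m=\lceil C_2d\log(2d)\rceil$ independent uniform indices.
> 2. For each $S$ and each $\tau=2^k\sqrt\mu/\|g\|$ with $k=0,\dots,\lceil\log_2\sqrt\kappa\rceil$, run the accelerated gradient method on
> $$\Phi(u)=\frac1m\sum_{i\in S}\sqrt{\langle a_i,u\rangle^2+\tau^2}$$
> over the hyperplane $\{u:\langle g,u\rangle=1\}$. Start at $g/\|g\|^2$, use stepsize $\tau/(64L)$, and take $T=\lceil320\sqrt\kappa/\nu\rceil$ steps.
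> 3. Return the final iterate with the smallest value of $N$.

The only loop whose length is polynomial in $\kappa$ is in step 2 of Algorithm 3. It uses $\tilde O(d)$ covariates and no labels.

## 3 Summary of Results

1. **Error.** After logarithmically many epochs, with probability at least $1-\delta$, the error of L1PD is at most any prescribed $\zeta>0$ plus
$$O\left(\sigma\sqrt{\kappa\varepsilon+\frac{(d+\kappa)\log(n/\delta)}n}\right).$$
The only condition is that the quantity under the square root is below a constant (Theorem 8).

2. **Work.** The running time is $\tilde O(nd+d^2\sqrt\kappa)$, where $\tilde O$ hides logarithms of $n$, $1/\delta$ and the ratio of the initial error to $\zeta$. This is $\tilde O(nd)$ once $n\ge d\sqrt\kappa$, and hence at every sample size used by the earlier results in Table 1.

3. **Comparison with existing results.** Table 1 lists the fast methods for unknown covariance. L1PD has the best error and corruption tolerance among them, with fewer samples and less work when $\kappa$ is large.

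| Method | Covariates | Samples ($\tilde O$) | Time ($\tilde O$) | Error | Condition |
|---|---|---|---|---|---|
| [8] | 4th moments | $d/\varepsilon$ | $nd\kappa/\varepsilon^6$ | $\sigma\kappa\sqrt\varepsilon$ | $\varepsilon\kappa^2\lesssim1$ |
| [17, Thm. 3] | 4th moments | $d/\varepsilon$ | $nd\sqrt\kappa$ | $\sigma\kappa\sqrt\varepsilon$ | $\varepsilon\kappa^2\lesssim1$ |
| [17, Thm. 4] | 4th moments | $d^2/\varepsilon^3+d/\varepsilon^4$ | $nd\sqrt\kappa/\varepsilon$ | $\sigma\sqrt{\varepsilon\kappa}$ | $\varepsilon\kappa\lesssim1$ |
| [1] | Gaussian | $d/\varepsilon^4$ | $nd\sqrt\kappa/\varepsilon$ | $\sigma\sqrt{\varepsilon\kappa}$ | $\varepsilon\kappa\lesssim1$ |
| **L1PD** | 4th moments | $d/(\varepsilon\kappa)+1/\varepsilon$ | $nd+d^2\sqrt\kappa$ | $\sigma\sqrt{\varepsilon\kappa}$ | $\varepsilon\kappa\lesssim1$ |

*Table 1. The third and fourth rows also require a fourth moment of the noise. Their time bounds come from $\tilde O(1/\varepsilon)$ least-squares solves. A stochastic solver can reduce the factor $\sqrt\kappa$ there, but not the factor $1/\varepsilon$.*

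4. **A robust prediction norm.** In time $\tilde O(nd)$ we construct an explicit norm that is within a constant factor of $\|\cdot\|_\Sigma$ in every direction (Lemma 6).

## 4 Statistical Analysis: The Gradient Estimate

The adversary sees every sample, so an iterate can depend on clean points that the algorithm has not yet read. Splitting the data therefore does not give independence. All estimates in this section hold uniformly in $\theta$.

We use three standard facts. In them, $Z_1,\dots,Z_m$ are independent copies of $Z\in\mathbb R^d$, and $C_0$ is an absolute constant.

**Fact A** (symmetrization, contraction and Bousquet's inequality [7, Chapters 11–12]). Suppose $\mathbf EZZ^T\preceq D\Sigma$, and let $\psi$ be 1-Lipschitz with $\psi(0)=0$. Then
$$W=\sup_{\|v\|_\Sigma\le1}\Big|\frac1m\sum_i\psi(\langle Z_i,v\rangle)-\mathbf E\psi(\langle Z,v\rangle)\Big|$$
satisfies $\mathbf EW\le4\sqrt{Dd/m}$. If also $|\psi|\le b$, then $W\le C_0\big(\sqrt{D(d+t)/m}+bt/m\big)$ with probability at least $1-e^{-t}$.

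**Fact B** (matrix Chernoff [26]). Suppose $\|Z\|^2\le R$ and $\mathbf EZZ^T\preceq\lambda I$, and let $h\in(0,1]$. Then $\frac1m\sum_iZ_iZ_i^T\preceq(1+h)\lambda I$ except with probability $d\exp(-h^2m\lambda/(3R))$.

**Fact C** (Warren's bound [27] and relative VC deviations [6, Theorem 5.1]). For each $\omega$, let $p(\cdot\,;\omega)$ be a polynomial of degree at most 4 on $\mathbb R^k$. For $n\ge\max(k,2)$ independent copies $\omega_i$ of $\omega$, with probability at least $1-e^{-t}$, every $a\in\mathbb R^k$ satisfies
$$\hat{\mathbf E}\,\mathbf 1\{p(a;\omega_i)>0\}\le2\,\mathbf P(p(a;\omega)>0)+C_0(k\log n+t)/n.$$

We truncate at the level $B=\sqrt{\kappa/\bar\varepsilon}$. The definitions give

$$\frac\kappa B=\bar\varepsilon B\le\alpha,\qquad \frac1B\le\sqrt\gamma\le\alpha,\qquad \frac{\alpha^2}\kappa\le\gamma,\qquad\frac{d+\iota}n\le\gamma.\tag{1}$$

Call an index $i$ *heavy* if $\|X_i\|_*^2>\beta^2n/(6\iota)$, and *light* otherwise. This distinction is used only in the analysis. Write $Z(\theta)=(\langle X,\theta\rangle-Y)X$, and define $Z_i(\theta)$ and $\xi_i$ from the clean pair $(X_i,Y_i)$.

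**Lemma 4.** *With probability at least $1-\delta/2$, the following hold simultaneously for all $v$ with $\|v\|_\Sigma=1$.*

(a) $\hat{\mathbf E}\,\mathbf 1_{\rm light}\langle X_i,v\rangle^2\le1+\beta$.

(b) *For $A\in\{4K,\gamma^{-1/2}\}$, we have* $\hat{\mathbf E}\min(\langle X_i,v\rangle^2,A)\ge1-K/A-C\gamma^{1/4}$.

(c) *At most $C\gamma n$ indices are heavy or have $|\xi_i|>\sigma/\sqrt\gamma$.*

(d) $\hat{\mathbf E}\,\mathbf 1_{\rm heavy}\min(\gamma^{-1/2}|\langle X_i,v\rangle|,B)\le C\alpha$.

(e) *The set $E_v=\{i:|\xi_i\langle X_i,v\rangle|>\sigma B\}$ has size at most $C\alpha^2n/\kappa$. Every $w\in[0,1]^n$ that vanishes on $E_v$ satisfies*
$$|\hat{\mathbf E}\,w_i\xi_i\langle X_i,v\rangle|\le\sigma\big(C\alpha+\gamma^{-1/2}\operatorname{del}(w)\big).$$

(f) *For all $\theta,u\in\mathbb R^d$ and $b>0$, we have* $\hat{\mathbf E}\min(\langle Z_i(\theta),u\rangle^2,b)\le2\,\mathbf E\langle Z(\theta),u\rangle^2+C\gamma b$.

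(g) *At most $n/(32K)$ indices have $\|X_i\|^2>128KdL$, and* $\hat{\mathbf E}\,\mathbf 1\{\|X_i\|^2\le128KdL\}X_iX_i^T\preceq2LI$.

*Proof.* We use ten events, each failing with probability at most $e^{-\iota}=\delta/n$. This suffices because $n\ge20$ when $c$ is small. We also use that a binomial count with mean $np$ exceeds $2np+C\iota$ with probability at most $e^{-\iota}$.

(a) Apply Fact B to $\Sigma^{-1/2}X\mathbf 1_{\rm light}$ with $\lambda=1$ and $h=\beta$. The failure probability is at most $de^{-2\iota}\le e^{-\iota}$.

(b) Since $\min(t^2,A)\ge t^2-t^4/A$, the expectation is at least $1-K/A$. Apply Fact A with $\psi(t)=\min(t^2,A)/(2\sqrt A)$. As $A\le\gamma^{-1/2}$, the deviation is at most $C(\sqrt{A\gamma}+A\gamma)\le C\gamma^{1/4}$.

(c) Assumption 1 and Cauchy–Schwarz give $\mathbf E\|X\|_*^4\le Kd^2$. Hence an index is heavy with probability $p\le36K\gamma^2/\beta^4$. Also $\mathbf P(|\xi|>\sigma/\sqrt\gamma)\le\gamma$. Now use the binomial bound and $\iota\le\gamma n$.

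(d) Let $Z=\gamma^{-1/2}X\mathbf 1_{\rm heavy}$. By Cauchy–Schwarz, $\mathbf E\langle Z,v\rangle^2\le\sqrt{Kp}/\gamma\le C$, and then $\mathbf E|\langle Z,v\rangle|\le\sqrt{Cp}\le C\gamma$. Apply Fact A with $\psi(t)=\min(|t|,B)$. By (1), the deviation is at most $C(\sqrt\gamma+B\bar\varepsilon)\le C\alpha$.

(e) The claim is trivial if $\sigma=0$. Otherwise let $Z=\xi X/\sigma$, so that $\mathbf EZ=0$ and $\mathbf EZZ^T\preceq\Sigma$. Let $\psi_1$ be the projection onto $[-B,B]$, and let $\psi_2=(|\psi_1|-\frac12\gamma^{-1/2})_+$. Then
$$|\psi_1(t)-t|\le t^2/B,\qquad \psi_2(t)\le\sqrt\gamma\,t^2.$$
With $t_i=\langle Z_i,v\rangle$, Fact A and (1) therefore give $|\hat{\mathbf E}\psi_1(t_i)|\le C\alpha$ and $\hat{\mathbf E}\psi_2(t_i)\le C\alpha$.

On $E_v$ we have $\psi_2(t_i)\ge B/2$. Hence $|E_v|/n\le C\alpha/B\le C\alpha^2/\kappa$. If $w$ vanishes on $E_v$, then
$$|\hat{\mathbf E}w_it_i|=|\hat{\mathbf E}w_i\psi_1(t_i)|\le|\hat{\mathbf E}\psi_1(t_i)|+\hat{\mathbf E}\psi_2(t_i)+\gamma^{-1/2}\operatorname{del}(w).$$

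(f) The expression $\langle Z(\theta),u\rangle^2-t$ is a polynomial of degree at most 4 in $(\theta,u,t)\in\mathbb R^{2d+1}$. Apply Fact C and integrate over $t\in[0,b]$.

(g) By Markov's inequality, $\mathbf P(\|X\|^2>128KdL)\le1/(128K)$, so the first claim follows from the binomial bound. The second follows from Fact B with $\lambda=L$ and $h=1$, since $n\ge d\iota/c^2$. ∎

From now on we fix a clean sample satisfying Lemma 4, together with an arbitrary corruption of it. Let $\mathcal O$ be the set of corrupted indices. The only remaining randomness is that of the algorithm.

**Lemma 5.** *Let $\theta\in\mathbb R^d$ and $\Delta=\theta-\theta_*$. If its call to Filter succeeds, then $\mathrm{Gradient}(\theta)$ returns a vector $g$ with*
$$\|g-\Sigma\Delta\|_*\le2\beta\|\Delta\|_\Sigma+C\alpha\sigma.$$

*Proof.* Put $s=\sigma+\|\Delta\|_\Sigma$. If $s=0$, all uncorrupted $z_i$ vanish, so $M(w)=0$ and $g=0$. Assume that $s>0$.

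*Step 1: the filtered gradients have a small second moment.* For $\|u\|\le1$, Assumptions 1 and 2 give
$$\mathbf E\langle Z(\theta),u\rangle^2\le2(K\|\Delta\|_\Sigma^2+\sigma^2)\|u\|_\Sigma^2\le2KLs^2.$$
Apply (f) with $b=Ls^2/\gamma$. The corrupted indices add at most $\varepsilon b\le Ls^2$, so the observed vectors satisfy
$$\hat{\mathbf E}\min(\langle z_i,u\rangle^2,b)\le C_3Ls^2\qquad\text{for all }\|u\|\le1.$$
For general $u$, rescaling gives the same bound multiplied by $\max(1,\|u\|^2)$.

Let $U\succeq0$ have trace one, and let $u$ be a centered Gaussian vector with covariance $U$. Then $\mathbf E\max(1,\|u\|^2)\le2$. For each $i$, we have $\langle z_i,u\rangle^2\ge z_i^TUz_i$ with probability at least $1/4$. Taking expectations over $u$ yields
$$\hat{\mathbf E}\min(z_i^TUz_i,b)\le8C_3Ls^2.$$
Hence the weights $w^U_i=\mathbf 1\{z_i^TUz_i\le b\}$ satisfy $\operatorname{del}(w^U)\le8C_3\gamma$ and $\operatorname{tr}(UM(w^U))\le8C_3Ls^2$.

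The function $\operatorname{tr}(UM(w))$ is bilinear. The set of matrices $U$ and the set of weights with $\operatorname{del}(w)\le8C_3\gamma$ are both compact and convex. By the minimax theorem, a single such $w$ has $\|M(w)\|\le8C_3Ls^2$.

Take $C_1\ge8C_3$ and apply Lemma 3. Resetting weights to zero can only decrease $M(w)$. Since $\|v\|^2\le\|v\|_\Sigma^2/\mu$, the final weights satisfy
$$\operatorname{del}(w)\le10C_1\gamma,\qquad\hat{\mathbf E}\,w_i\langle z_i,v\rangle^2\le C\kappa s^2\quad\text{whenever }\|v\|_\Sigma=1.\tag{2}$$

*Step 2: the surviving residuals are bounded.* For $i\notin\mathcal O$ we have $r_i=\langle X_i,\Delta\rangle-\xi_i$. So if $|r_i|>s/\sqrt\gamma$, then $i$ is corrupted, or is counted in (c), or is light with $|\langle X_i,\Delta\rangle|>\|\Delta\|_\Sigma/\sqrt\gamma$. By (a), there are at most $2\gamma n$ indices of the last kind. For large enough $C_1$ the total is at most $C_1\gamma n$. Therefore
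$$w_i>0\quad\Longrightarrow\quad|r_i|\le s/\sqrt\gamma.\tag{3}$$

*Step 3: the error in one direction.* Fix $v$ with $\|v\|_\Sigma=1$. We split the average $\langle g,v\rangle=\hat{\mathbf E}\,w_i\langle z_i,v\rangle$ into three groups of indices.

The first group is $\mathcal O\cup E_v$. By (e) and $\varepsilon\le\alpha^2/\kappa$, its size is at most $C\alpha^2n/\kappa$. By Cauchy–Schwarz and (2), its contribution is at most $C\alpha s$ in absolute value.

The second group consists of the remaining heavy indices. Use $|t|\le\min(|t|,sB)+t^2/(sB)$ with $t=\langle z_i,v\rangle$. By (3), (d) and (2), the contribution is at most $C\alpha s+C\kappa s/B\le C\alpha s$ in absolute value.

The third group consists of the light uncorrupted indices outside $E_v$. Let $w'$ equal $w$ on this group and zero elsewhere. By (1), (2), (c) and (e), we have $\operatorname{del}(w')\le C\gamma$. The contribution is
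$$\Delta^T\Sigma'v-\hat{\mathbf E}\,w_i'\xi_i\langle X_i,v\rangle,\qquad\text{where }\Sigma'=\hat{\mathbf E}\,w_i'X_iX_i^T.$$
The second term is at most $C\alpha\sigma$ in absolute value, by (e). By (a), we have $\Sigma'\preceq(1+\beta)\Sigma$. By (b), every $u$ with $\|u\|_\Sigma=1$ satisfies
$$u^T\Sigma'u\ge\hat{\mathbf E}\min(\langle X_i,u\rangle^2,\gamma^{-1/2})-\gamma^{-1/2}\operatorname{del}(w')\ge1-C\gamma^{1/4}.$$
It follows that $|\Delta^T(\Sigma'-\Sigma)v|\le(\beta+C\gamma^{1/4})\|\Delta\|_\Sigma$.

Adding the three contributions and taking the supremum over $v$, we obtain
$$\|g-\Sigma\Delta\|_*\le(\beta+C\gamma^{1/4}+C\alpha)\|\Delta\|_\Sigma+C\alpha\sigma.$$
Since $\gamma\le\alpha^2\le c^2$, the coefficient in parentheses is at most $2\beta$ for small $c$. ∎

A uniform bound of the kind proved in Step 1 is the source of the $d^2$ term in [17], as explained in [1, Section 3.1]. Gaussian rounding reduces it to a scalar class with $2d+1$ parameters.

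## 5 Complexity Analysis: The Preconditioned Method

We first show that $N$ is equivalent to the prediction norm. Let $G$ be the set of light uncorrupted indices.

**Lemma 6.** *If the call to Filter in step 2 of Algorithm 1 succeeds, then $\hat{\mathbf E}\,a_ia_i^T\preceq32LI$, and for every $u\in\mathbb R^d$,*
$$\nu\|u\|_\Sigma\le\hat{\mathbf E}\,\mathbf 1_G|\langle a_i,u\rangle|\le N(u)\le2\|u\|_\Sigma.$$

*Proof.* By (g), the indicator of the uncorrupted indices shows that $\lambda\le2L$ in Lemma 3. The matrix bound follows because $w_i^2\le w_i$. For the remaining claims, assume $\|u\|_\Sigma=1$.

For the upper bound, the indices in $G$ contribute at most $\sqrt2$, by (a). The corrupted indices contribute at most $\sqrt{32\varepsilon\kappa}$, by Cauchy–Schwarz. For the heavy uncorrupted indices, use $|t|\le\min(|t|,B)+t^2/B$ and (d). They contribute at most $C\alpha+32\kappa/B$. The total is at most $\sqrt2+C\alpha\le2$.

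For the lower bound, put $w_i'=w_i\mathbf 1\{i\in G,\ \|X_i\|^2\le128KdL\}$, so that $\mathbf 1_Ga_i=w_i'X_i$. By (c) and (g), we have $\operatorname{del}(w')\le1/(32K)+C\gamma$. Hence (b) gives
$$\hat{\mathbf E}\,w_i'\min(\langle X_i,u\rangle^2,4K)\ge1-\tfrac14-\tfrac18-C\gamma^{1/4}\ge\tfrac12.$$
The claim follows from $\min(t^2,4K)\le2\sqrt K|t|$. ∎

Every $u$ with $\langle g,u\rangle=1$ has $\|u\|_\Sigma\ge1/\|g\|_*$, with equality in the Newton direction $\Sigma^{-1}g$. The next lemma shows that the inner loop comes within a constant factor of this value.

**Lemma 7.** *Suppose that the conclusion of Lemma 6 holds, and let $g\ne0$. With probability at least $1-\delta'$, $\mathrm{Direction}(g)$ returns a vector $u$ with*
$$\langle g,u\rangle=1,\qquad N(u)\le\frac{60}{\nu\|g\|_*}.$$

*Proof.* Let $u_*=\Sigma^{-1}g/\|g\|_*^2$ and $\rho=\|u_*\|_\Sigma=1/\|g\|_*$. Since $\sqrt\mu\le\rho\|g\|\le\sqrt L$, one of the values of $\tau$ lies in $[\rho,2\rho]$. Fix this value.

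For one multiset $S$, write $N_S(u)=\frac1m\sum_{i\in S}|\langle a_i,u\rangle|$. For large enough $C_2$, each of the following events has probability at least $5/6$.

* $\frac1m\sum_{i\in S}a_ia_i^T\preceq64LI$. This follows from Fact B and $\|a_i\|^2\le128KdL$.
* $N_S(u)\ge\frac\nu2\|u\|_\Sigma$ for all $u$. To see this, apply Fact A with $\psi=|\cdot|$ to the vector $\mathbf 1_Ga_i$, where $i$ is uniform. By (a), its second moment is at most $2\Sigma$, so $\mathbf EW\le4\sqrt{2d/m}\le\nu/12$. Now use Markov's inequality and Lemma 6.
* $N_S(u_*)\le12\rho$. This follows from Markov's inequality, since $\mathbf EN_S(u_*)=N(u_*)\le2\rho$.

All three hold with probability at least $1/2$. Hence, with probability at least $1-\delta'$, they hold for at least one of the multisets drawn. Fix such an $S$.

The function $\Phi$ is convex, its gradient is $(64L/\tau)$-Lipschitz, and $N_S\le\Phi\le N_S+\tau$. It is coercive, so it has a minimizer $\bar u$ on the hyperplane. We have $\Phi(\bar u)\le\Phi(u_*)\le14\rho$, and therefore $\|\bar u\|_\Sigma\le28\rho/\nu$. The starting point $u_0$ is the projection of the origin onto the hyperplane, so
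$$\|u_0-\bar u\|\le\|\bar u\|\le\frac{28\rho}{\nu\sqrt\mu}.$$

For a convex function with $H$-Lipschitz gradient, $T$ accelerated steps of size $1/H$ leave a gap of at most $2H\|u_0-\bar u\|^2/T^2$ [5, Theorem 4.4]. Thus
$$\Phi(u_T)-\Phi(\bar u)\le\frac{128\cdot784\,\kappa\rho}{\nu^2T^2}\le\rho.$$
It follows that $N_S(u_T)\le15\rho$, so $\|u_T\|_\Sigma\le30\rho/\nu$ and $N(u_T)\le60\rho/\nu$. The returned vector lies on the hyperplane, and its value of $N$ is no larger. ∎

Replacing $N_S$ by $\Phi$ is an instance of Nesterov's smoothing [22]. We can now prove the main result.

**Theorem 8.** *For every $K$ there are constants $c,C>0$ and $q\in(0,1)$ with the following property. Let Assumptions 1 and 2 hold, and suppose that*
$$\alpha^2=\kappa\varepsilon+\frac{(d+\kappa)\log(n/\delta)}n\le c^2.$$
*Then, for every adversary, with probability at least $1-\delta$, L1PD satisfies*
$$\|\theta_J-\theta_*\|_\Sigma^2\le(1-q)^J\|\theta_0-\theta_*\|_\Sigma^2+C\sigma^2\alpha^2.$$
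*Its running time is $J(nd+d^2\sqrt\kappa)\operatorname{polylog}(nJ/\delta)$.*

*Proof.* Lemma 4 fails with probability at most $\delta/2$. There are $J+1$ calls to Filter and at most $J$ calls to Direction. Conditionally on the data and on a successful past, each fails with probability at most $\delta'$. Since $(2J+1)\delta'\le\delta/2$, we may assume that all of them succeed.

Consider epoch $j$. Put $\Delta_j=\theta_j-\theta_*$ and $e=\|g-\Sigma\Delta_j\|_*$. Suppose first that $g\ne0$. Then $u\neq0$, so $N(u)>0$ by Lemma 6. Let $h=\nu/N(u)$, so that the step is $p=h^2u$. Lemmas 6 and 7 give
$$\langle g,p\rangle=h^2,\qquad\|p\|_\Sigma\le h,\qquad h\ge\nu^2\|g\|_*/60.$$
Consequently,
$$\begin{aligned}\|\Delta_{j+1}\|_\Sigma^2&=\|\Delta_j\|_\Sigma^2-2\langle\Sigma\Delta_j,p\rangle+\|p\|_\Sigma^2\\&\le\|\Delta_j\|_\Sigma^2-h^2+2eh\\&\le\|\Delta_j\|_\Sigma^2-\tfrac12h^2+2e^2.\end{aligned}$$
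We have $\frac12h^2\ge4q\|g\|_*^2$ and $\|g\|_*^2\ge\frac12\|\Delta_j\|_\Sigma^2-e^2$. Hence
$$\|\Delta_{j+1}\|_\Sigma^2\le(1-2q)\|\Delta_j\|_\Sigma^2+3e^2.\tag{4}$$
If $g=0$, then $e=\|\Delta_j\|_\Sigma$, and (4) holds as well.

Lemma 5 gives $3e^2\le24\beta^2\|\Delta_j\|_\Sigma^2+C\alpha^2\sigma^2$, and $24\beta^2=q$. Substituting into (4), we obtain
$$\|\Delta_{j+1}\|_\Sigma^2\le(1-q)\|\Delta_j\|_\Sigma^2+C\alpha^2\sigma^2.$$
Iterating proves the error bound.

Each call to Filter costs $\tilde O(nd)$. Each call to Direction generates $O(\log(1/\delta')\log(2\kappa))$ candidates. A candidate costs $O(Tmd)=\tilde O(d^2\sqrt\kappa)$ to compute and $O(nd)$ to evaluate. This proves the time bound. ∎

## 6 Choice of Parameters

It remains to choose the number of epochs and the sample size.

**Corollary 9.** *Let Assumptions 1 and 2 hold, and suppose that $0<\varepsilon\kappa\le c^2/2$ and*
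$$n\ge\Big(\frac d{\varepsilon\kappa}+\frac1\varepsilon\Big)\log\frac n\delta.$$
*Let $R\ge\|\theta_0-\theta_*\|_\Sigma$ and $0<\zeta<R$, and take $J=\lceil(2/q)\log(R/\zeta)\rceil$. Then L1PD runs in time $\tilde O(nd+d^2\sqrt\kappa)$ and, with probability at least $1-\delta$,*
$$\|\theta_J-\theta_*\|_\Sigma\le C\sigma\sqrt{\varepsilon\kappa}+\zeta.$$

*Proof.* The hypotheses give $\alpha^2\le2\varepsilon\kappa\le c^2$ and $(1-q)^JR^2\le\zeta^2$. Apply Theorem 8. ∎

We make four remarks.

1. **Sample size.** Even for clean Gaussian data, the minimax error is of order $\sigma\sqrt{d/n}$. So $d/(\varepsilon\kappa)$ samples are necessary, and the corollary is optimal up to its logarithm when $\kappa\le d$. The term $1/\varepsilon$ is the sample size at which the adversary is first allowed to change a point.

2. **Dependence on $\varepsilon\kappa$.** The lower bounds of [1] give evidence that efficient methods with nearly linear samples cannot improve this dependence. Their statistical query bound concerns error $o(\sigma\sqrt{\varepsilon\kappa})$ and is informative for $\varepsilon\gtrsim1/\log d$. Their low-degree bound concerns the regime $\varepsilon\kappa\gg1$. We do not claim an unconditional lower bound.

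3. **Cost of robustness.** For clean least squares, the iterative method of [2] takes time $\tilde O\big(nd+d\sqrt{d\operatorname{tr}\Sigma/\mu}\big)$. In terms of $n$, $d$ and $\kappa$ alone, this is the same bound as ours.

4. **Noiseless data.** If $\sigma=0$, the error decreases linearly to any prescribed accuracy. The required sample size does not depend on that accuracy.

## 7 Implementation of the Filter

We use matrix multiplicative weights [3, 16], with a stopping rule that does not require knowledge of $\lambda$.

*Proof of Lemma 3.* Let $w^*$ attain the minimum that defines $\lambda$.

*Initialization.* Let $k=\lceil2\eta n\rceil\le3\eta n$, and let $\Lambda_0$ be the $k$-th largest value of $\|z_i\|^2$. Let $w^{(0)}$ be zero on the $k$ longest vectors and one elsewhere. Then $\|M(w^{(0)})\|\le\Lambda_0$. If $\Lambda_0=0$, return $w^{(0)}$.

The weights $w^*$ sum to at least $\eta n$ over the $k$ longest vectors. Hence
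$$\eta\Lambda_0\le\operatorname{tr}M(w^*)\le d\lambda.\tag{5}$$

*Phases.* Let $P=\lceil\log_2(d/\eta)\rceil$, $Q=\lceil4\log(2d)\rceil$ and $\Lambda_p=2^{-p}\Lambda_0$. Phase $p=0,\dots,P-1$ consists of rounds $t=1,\dots,Q$. In round $t$, set
$$A_t=\Lambda_p^{-1}\sum_{s<t}M(w^s),\qquad U_t=e^{A_t}/\operatorname{tr}e^{A_t}.$$
Compute scores $\pi_i$ with $z_i^TU_tz_i\le\pi_i\le2z_i^TU_tz_i$, as described below, and let
$$w_i^t=w_i^{(p)}\,\mathbf 1\{\pi_i\le\Lambda_p/(16\eta)\}.$$
The phase ends with $w^{(p+1)}=\frac1Q\sum_tw^t$. The procedure returns the last $w^{(p)}$ with $\operatorname{del}(w^{(p)})\le8\eta$.

*Correctness.* Let $p_*$ be the first index with $\Lambda_{p_*}<16\lambda$. By (5), we have $p_*\le P$. We show by induction that $\|M(w^{(p)})\|\le\Lambda_p$ for all $p\le p_*$.

In a phase $p<p_*$, split each term according to $1=w_i^*+(1-w_i^*)$. This gives
$$\operatorname{tr}(U_tM(w^t))\le\lambda+\eta\cdot\frac{\Lambda_p}{16\eta}\le\frac{\Lambda_p}8.$$
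By the induction hypothesis, $H=M(w^t)/\Lambda_p$ satisfies $0\preceq H\preceq I$, so $e^H\preceq I+2H$. The Golden–Thompson inequality then gives $\operatorname{tr}e^{A_{t+1}}\le e^{1/4}\operatorname{tr}e^{A_t}$. Therefore $\|A_{Q+1}\|\le\log d+Q/4\le Q/2$. Since $M(w^{(p+1)})=\Lambda_pA_{Q+1}/Q$, the induction is complete.

In the same phases, Markov's inequality applied to the scores gives
$$\hat{\mathbf E}\,w_i^*\big(w_i^{(p)}-w_i^{(p+1)}\big)\le32\eta\lambda/\Lambda_p.$$
The sum over $p<p_*$ is at most $4\eta$. Hence
$$\operatorname{del}(w^{(p_*)})\le\operatorname{del}(w^{(0)})+\operatorname{del}(w^*)+4\eta\le8\eta.$$
The returned weights thus have index at least $p_*$. Weights never increase between phases, so $\|M(w)\|\le\Lambda_{p_*}<16\lambda$. This argument does not require accurate scores in phases $p\ge p_*$.

*Computing the scores.* In phases $p<p_*$ we have $0\preceq A_t\preceq QI$. So a Taylor polynomial of degree $O(Q)$ approximates every eigenvalue of $e^{A_t/2}$ to relative error $0.01$. Multiply this polynomial by a Gaussian Johnson–Lindenstrauss matrix with $O(\log(nPQ/\delta'))$ rows. With probability at least $1-\delta'/(PQ)$, the product gives all the values $\|e^{A_t/2}z_i\|^2$, and also $\operatorname{tr}e^{A_t}$, to relative error $0.05$. Take $\pi_i$ to be $3/2$ times the ratio of these estimates.

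The same computation is run in every phase. A product of $A_t$ with a vector costs $O(nd)$, which gives the stated running time. ∎

The algorithm accesses the covariates only through their norms and through matrix–vector products. If each $x_i$ has at most $\omega\ge1$ nonzero entries, the total running time is therefore $\tilde O(n\omega+d\omega\sqrt\kappa)$.

## 8 Conclusion

Under fourth moments, the error $O(\sigma\sqrt{\varepsilon\kappa})$ and the corruption tolerance $\varepsilon\asymp1/\kappa$ can be attained with nearly linearly many samples and polylogarithmically many passes. The total work is $\tilde O(nd+d^2\sqrt\kappa)$, and the noise may depend on the covariates.

We have not optimized the constants or tested the method numerically. We leave open whether the logarithm in the sampling error can be removed at the same cost, and whether the preconditioner extends to generalized linear models.
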